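# Throughput Maximization to Within a Constant Gap in Multi-Carrier Cognitive Radio Uplinks: Access Fees Versus Convex Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secondary users share $S$ subcarriers to reach one receiver, which treats interference as noise. We ask whether an operator who does not know the channels can post a tariff that makes selfish users nearly throughput-optimal. Suppose that each user pays one bit per subcarrier used, plus a penalty for individually exceeding the primary users' interference tolerance. We show that pure Nash equilibria then exist, and that each one is interference-free, respects the tolerance, and is within $\log_2 6$ bits per subcarrier of the optimal sum rate. This holds for any number of users and all static channel gains. Without interference constraints, a tapered fee lowers the gap to $\log_2 3$ bits, which is optimal among non-decreasing fees based on the number of subcarriers used. Sequential selfish updates started from silence reach a 3-bit gap in $O(S\log(1+\Gamma))$ moves, where $\Gamma$ bounds the SNR.

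Channel-blind *convex* prices cannot give a constant gap, even with randomization and favorable equilibrium selection. Without interference constraints, their optimal gap in the worst case over system sizes is $(1+o(1))\log\log\Gamma$ nats. Under Rayleigh fast fading with non-adaptive powers, a fee keeps the gap below 9 bits, while blind convex prices lose $\Omega(\sqrt{\log\Gamma\log\log\Gamma})$ with only two users.

## I. Introduction

Pricing has two tasks in a cognitive radio network. It must protect the licensed primary users (PUs), and it must keep the secondary users (SUs) from wasting the spectrum that is left to them. The waste can be severe. Two equally strong SUs that share a subcarrier obtain less than two bits in total under single-user decoding, whereas either one alone would obtain a rate that grows without bound with the signal-to-noise ratio (SNR).

Prices have long been used to improve the equilibria of power control games [2], [3] and to enforce interference constraints [4]. For the multi-carrier uplink, D'Oro, Mertikopoulos, Moustakas and Palazzo [1] formulated a general model with convex non-decreasing prices. They studied equilibrium uniqueness and learning over static and fading channels. In their simulations the SUs' sum rate peaks at an intermediate price level, which they interpret as a state that is both stable and efficient. Their analysis does not say how far such a state is from the optimum, or whether a good tariff can be chosen before the channels are known.

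Other work gives partial answers. Externality prices lead, under suitable conditions, to stationary points of the network objective [5]. The sum rate is not concave, however, and multi-carrier sum-rate maximization is NP-hard in general interference networks [6]. Frequency division is optimal under strong crosstalk [7], and the submodularity of water-filling gives multiplicative approximations for assigning channels [8]. Neither result concerns equilibria. The unpriced game is efficient when powers adapt to a continuum of fading states [9], but the two-user example shows that this fails for finitely many subcarriers.

Closest to our approach are two results on avoiding collisions. Perlaza, Lasaulce and Debbah [10] showed that limiting each user to one channel can raise the equilibrium sum rate, with a proof for two users and two channels. Bistritz and Leshem [11] designed a channel selection game whose equilibria are asymptotically optimal for large networks with random gains. We know of no earlier tariff whose equilibria are within a constant of the optimum for all channel gains.

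In this paper we give such a tariff, and we show that no tariff in the convex class can match it.

1. *Efficiency.* A fixed fee per subcarrier puts every pure equilibrium within a universal gap of the optimum and protects the PUs (Section III-A).
2. *Learning.* Sequential selfish updates reach a 3-bit gap in a number of moves that does not depend on the number of users (Section III-B).
3. *The cost of convexity.* The best channel-blind convex pricing scheme loses $(1+o(1))\log\log\mathrm{SNR}$ per subcarrier in the worst case (Section IV).
4. *Fading.* Fees keep a constant gap under fast fading, while the loss of convex prices becomes much larger (Section V).

The constant-gap criterion is borrowed from network information theory [12]. Bounding welfare by testing an equilibrium against a few deviations is standard in price-of-anarchy analysis [13], [14]. A fixed cost per active channel appears as a model of circuit power in [15], although here its role is to separate users.

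## II. System Model

We use the model of [1] in normalized units. There are $K$ SUs and $S$ subcarriers. Let $a_{ks}\ge0$ be the SNR that user $k$ would have if it spent its whole power budget on subcarrier $s$. The user chooses budget fractions $\mathbf p_k\in\mathbb R_+^S$ with $\sum_sp_{ks}\le1$. Its received power on $s$ is $x_{ks}=a_{ks}p_{ks}$, and the aggregate received power is $w_s=\sum_kx_{ks}$. Under single-user decoding its rate is

$$R_k(\mathbf p)=\sum_s\log\frac{1+w_s}{1+w_s-x_{ks}}. \tag{1}$$

Logarithms are natural, so one bit equals $\log2$.

The PUs tolerate interference $I_s\in(0,\infty]$ on subcarrier $s$. With $R=\sum_kR_k$, our benchmark is the centralized optimum

$$R^*=\max\{R(\mathbf p): w_s\le I_s\text{ for all }s\}. \tag{2}$$

The *loss* of a profile is $R^*-R(\mathbf p)$, and its *gap* is the loss divided by $S$. A profile is *orthogonal* if at most one user transmits on each subcarrier.

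User $k$ maximizes $R_k-C_k$, where the tariff has the form

$$C_k(\mathbf p)=\pi_0(\mathbf w)+\psi_k(\mathbf x_k)+\pi_k(\mathbf p_k). \tag{3}$$

The three terms charge for aggregate interference, individual interference and transmit power. A tariff is *blind* if these functions are chosen without knowledge of the gains $a_{ks}$. Throughout, "equilibrium" means pure Nash equilibrium.

As in [1], the game has the exact potential [16]

$$V=\Phi-\pi_0-\sum_k(\psi_k+\pi_k),\qquad \Phi(\mathbf p)=\sum_s\log(1+w_s). \tag{4}$$

All our tariffs are lower semicontinuous. Hence $V$ attains its maximum, and an equilibrium exists.

We will use the quantities

$$v_{ks}=\frac{a_{ks}}{1+w_s},\qquad \theta_{ks}=p_{ks}v_{ks},\qquad \Theta_k=\sum_s\theta_{ks}. \tag{5}$$

Here $v_{ks}=\partial R_k/\partial p_{ks}$ is the marginal rate. We call $\theta_{ks}$ the user's *share* of subcarrier $s$. It equals $\mathrm{SINR}/(1+\mathrm{SINR})$, and the user's rate on $s$ is $-\log(1-\theta_{ks})$. The shares on $s$ sum to $w_s/(1+w_s)<1$. Since $\prod_k(1-\theta_{ks})\ge1-\sum_k\theta_{ks}$, the total rate on $s$ is at most $\log(1+w_s)$. For orthogonal profiles, $R=\Phi$.

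## III. Equilibrium Efficiency and Learning

### A. Equilibria under access fees

Let $n_k$ be the number of subcarriers with $p_{ks}>0$. The *access fee* tariff is

$$C_k=n_k\log2+\sum_s\big[x_{ks}/I_s-1\big]_+. \tag{AF}$$

The second term is the per-user violation price of [1] with unit slope. The first term is not convex. The tariff has no parameter to tune.

**Theorem 1.** *For all $K$, $S$, static gains $a_{ks}$ and tolerances $I_s$, every equilibrium under* (AF) *is orthogonal, satisfies $w_s\le I_s$ for all $s$, and has*

$$R(\mathbf p)\ge R^*-S\log6 .$$

*Proof:* See Appendix A. ∎

The weaker of two users on a subcarrier earns less than one bit there, so it leaves. A much stronger outsider, on the other hand, earns more than one bit even in the incumbent's presence. The fee therefore prevents sharing without protecting an inefficient incumbent.

When there are no interference constraints, a user who leaves a subcarrier can reuse the power elsewhere, so a smaller fee suffices. The *tapered fee* tariff is

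$$C_k=\sum_{j=1}^{n_k}f_j,\qquad f_1=\log2,\qquad f_{j+1}=\log2-j\log\Big(1+\frac1{2j}\Big). \tag{TF}$$

Thus $f_2=\log(4/3)$, and $f_j$ decreases to $\log2-\frac12>0$.

**Theorem 2.** *Let $I_s=\infty$ for all $s$. For all $K$, $S$ and static gains, every equilibrium under* (TF) *is orthogonal and satisfies*

$$R(\mathbf p)\ge R^*-S\log3\qquad\text{and}\qquad R(\mathbf p)\ge\max\Phi-S\log(3+K/S).$$

*Proof:* See Appendix A. ∎

*Remark 1.* The quantity $\max\Phi$ is the Shannon sum capacity of the channel [17]. For $K\le S$, selfish users with single-user decoding are therefore within two bits per subcarrier of what any coding scheme can achieve.

The constant $\log3\approx1.10$ leaves little room for improvement.

**Proposition 1.** *Let $I_s=\infty$. Consider the supremum of the gap over all numbers of users, gains and equilibria.*

*(a) If $C_k=F(n_k)$ with $F$ non-decreasing, the supremum over systems with $S\le3$ is at least $\log3$.*

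*(b) If $S=1$ and $C_k=\pi(p_k)$ for any lower semicontinuous $\pi:[0,1]\to\mathbb R$ common to all users, the supremum is at least $1$.*

*Proof:* See Appendix A. ∎

### B. Learning by claims and releases

The following process needs only each user's own gains, the tolerances, and the aggregate powers $w_s$, which the receiver can broadcast.

> **Algorithm 1.** Start from $\mathbf p=0$. While some pair $(k,s)$ meets one of the conditions below, one such user makes the corresponding move. The order is arbitrary.
>
> *Release.* If $0<\theta_{ks}<1/2$, set $p_{ks}\leftarrow0$.
>
> *Claim.* If $I_s>2(1+w_s)$ and $v_{ks}>\max\{2,8\Theta_k\}$, let $\delta=2/v_{ks}$. Set $p_{ks}\leftarrow\delta$ and multiply the user's other powers by $1-\delta$.

**Theorem 3.** *Suppose that the gains are static and at most $\Gamma$. Every move of Algorithm 1 increases the mover's utility under* (AF). *The algorithm stops after at most $17S\log(1+\Gamma)$ moves. Its final profile is orthogonal, satisfies $w_s\le I_s$, and has gap at most $\log8$, that is, three bits. During the process, $w_s\le\frac32I_s$.*

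*Proof:* See Appendix B. ∎

The final profile need not be an exact equilibrium. The guarantee is reached without computing one.

## IV. The Limits of Convex Pricing

In this section $I_s=\infty$. Call a tariff (3) *convex* if $\pi_0$, $\psi_k$ and $\pi_k$ are finite, continuous, convex and non-decreasing. We normalize them to vanish at the origin. This class contains the flat and per-user price models of [1].

Identical users defeat a symmetric convex tariff trivially, because there is a symmetric equilibrium. We therefore give the operator much more freedom. A *blind convex scheme* is any probability distribution over convex tariffs. It may treat users differently, and it may depend on $K$, $S$ and an SNR bound $\Gamma$. The scheme *achieves gap $G$* if, for every $a\in[0,\Gamma]^{K\times S}$, some measurable selection of equilibria has expected gap at most $G$.

**Theorem 4.** *Consider static channels with $I_s=\infty$.*

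*(a) For all $K$, $S$ and $\Gamma\ge e$, there is a blind scheme of linear power prices with the following property. For every $a\in[0,\Gamma]^{K\times S}$, almost surely the equilibrium is unique and has gap at most $\log\log\Gamma+3$.*

*(b) There is an absolute constant $c_1$ with the following property. If $S=2^m$, $K=2S$ and $m^6S\le\log\Gamma$, then no blind convex scheme achieves a gap below $\log S-c_1$.*

*Consequently, as $\Gamma\to\infty$, the optimal gap of blind convex schemes in the worst case over $K$ and $S$ lies between $\log\log\Gamma-6\log\log\log\Gamma-O(1)$ and $\log\log\Gamma+3$.*

*Proof:* See Appendix C. ∎

*Remark 2.* An efficient user spends about $1/n$ of its budget on each of its $n$ subcarriers. Its power levels must therefore change as competitors take subcarriers away. We show that, under convex prices, these levels can change appreciably only across a range of channel gains in which some subcarrier is shared. Sharing costs order $\log\Gamma$, while keeping the levels fixed costs $\log S$ per subcarrier.

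## V. Fast Fading

Now let the instantaneous received power be $x_{ks}\xi_{ks}$, where the fading coefficients $\xi_{ks}\ge0$ satisfy

$$\mathbb E\,\xi_{ks}=1,\qquad \mathbb E\log\xi_{ks}\ge-\kappa . \tag{6}$$

Their joint law is otherwise arbitrary. For Rayleigh fading, $\kappa\approx0.577$ is Euler's constant.

As in [1], powers do not adapt to the instantaneous fading, and rates are replaced by their expectations $\bar R_k$. The symbols $a_{ks}$, $x_{ks}$ and $w_s$ now denote means. The optimum $\bar R^*$ is taken under the mean interference constraints $w_s\le I_s$.

**Theorem 5.** *Assume* (6), *and use* (AF) *on the mean received powers, with the fee $\log2$ replaced by $\log2+\kappa$. For all $K$, $S$, mean gains and tolerances, an equilibrium exists. Every equilibrium is orthogonal, satisfies $w_s\le I_s$, and has*

$$\bar R(\mathbf p)\ge\bar R^*-S(\log26+5\kappa).$$

*For Rayleigh fading this gap is below 9 bits.*

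*Proof:* See Appendix D. ∎

For convex tariffs we follow [1] and average the interference charges over the fading. Fading makes the rate part of the potential strictly concave for positive gains, which helps uniqueness. It also rewards sharing, which harms efficiency.

**Theorem 6.** *Let $K=2$, $S=1$ and $I_1=\infty$, with independent Rayleigh fading and mean SNRs at most $\Gamma$. There is an absolute constant $c_2>0$ such that, for all large $\Gamma$, no blind convex scheme achieves a gap below $c_2\sqrt{\log\Gamma\,\log\log\Gamma}$.*

*Proof:* See Appendix D. ∎

## VI. Conclusions

In the single-receiver uplink, an operator with no channel knowledge can protect the PUs and keep selfish SUs within a few bits per subcarrier of the optimum. It must give up convex prices to do so. The resulting game can have several equilibria, but the guarantee covers all the pure ones.

Our bounds concern the sum rate and say nothing about fairness. Being additive, they are informative at moderate and high SNR. Three questions remain open: the best constant over all blind tariffs, whether the order in Theorem 6 is attained, and how quickly a constant gap can be reached with simultaneous updates.

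## Appendix: Technical Proofs

### A. Equilibrium analysis

**Lemma 1.** *If the largest received power on a subcarrier is $M$, the total rate on it is at most $\max\{1,\log(1+M)\}$.*

*Proof:* Assume $M>0$, and let $t$ be the largest share. Then $t\le M/(1+M)$, and the shares sum to $1-t/M$. Since $-\log(1-\theta)/\theta$ is increasing, the total rate is at most

$$g(t)=-\log(1-t)\Big(\frac1t-\frac1M\Big)=1+\sum_{j\ge1}\Big(\frac1{j+1}-\frac1{jM}\Big)t^j .$$

If all coefficients in the sum are negative, $g$ is decreasing. Otherwise they are negative for $j<j_0$ and non-negative for $j\ge j_0$, for some $j_0\ge1$. Then $t^{1-j_0}g'(t)$ is non-decreasing, so $g'$ can change sign only from negative to positive. In both cases the maximum of $g$ is at an endpoint. The endpoint values are $g(0)=1$ and $g(M/(1+M))=\log(1+M)$. ∎

The next lemma turns local inequalities into a bound on the non-convex problem (2).

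**Lemma 2.** *Let $\gamma\ge1$ and $\beta\ge e\gamma$. Suppose that a profile $\mathbf p$ satisfies*

$$v_{ks}\le\max\{\gamma,\beta\Theta_k\}\quad\text{for all $k$ and all $s$ with } I_s>\gamma(1+w_s). \tag{7}$$

*Then $R^*\le\Phi(\mathbf p)+S\log\beta$.*

*Proof:* Let $\mathbf p^*$ attain (2). Put $\tau_s=w_s/(1+w_s)$ and $y_s=\beta\sum_k\Theta_kp^*_{ks}$. The power budgets give

$$\sum_sy_s\le\beta\sum_k\Theta_k=\beta\sum_s\tau_s. \tag{8}$$

For all $k$ and $s$ we have $x^*_{ks}\le(1+w_s)\max\{\gamma,y_s\}$. This follows from (7) if $I_s>\gamma(1+w_s)$, and from $x^*_{ks}\le I_s$ otherwise. By Lemma 1, the rate of $\mathbf p^*$ on $s$ exceeds $\log(1+w_s)$ by at most

$$\max\{1+\log(1-\tau_s),\ \log(1-\tau_s+\gamma),\ \log(1-\tau_s+y_s)\}.$$

The first two terms are at most $\log\gamma+1-\tau_s\le\log\beta-\tau_s$. By the inequality $\log z\le\log\beta+z/\beta-1$, the third is at most $\log\beta-\tau_s+y_s/\beta$. Sum this last bound over $s$ and apply (8). ∎

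**Lemma 3.** *Under* (AF), *suppose that user $k$ pays no violation charge, that $I_s>2(1+w_s)$, and that $v_{ks}>\max\{2,\beta\Theta_k\}$ for some $\beta>2$. Then the power update of a claim on $s$ is feasible and incurs no violation charge. It raises the user's utility by more than $\log\big(\frac32(1-2/\beta)\big)$.*

*Proof:* We have $\delta<1$, the new powers sum to at most one, and the new received power on $s$ is $2(1+w_s)<I_s$.

If $s$ was unused by $k$, then $1+w_s$ triples and the fee rises by $\log2$. Otherwise $1+w_s$ at least doubles and the fee is unchanged. In both cases the net change of $V$ on $s$ is at least $\log(3/2)$.

On each other subcarrier $r$, the quantity $1+w_r$ is multiplied by $1-\delta\theta_{kr}$. The product of these factors is at least $1-\delta\Theta_k>1-2/\beta$. ∎

*Proof of Theorem 1:* Fix an equilibrium. Above $I_s$, the derivative of $R_k$ with respect to $x_{ks}$ is less than $1/I_s$, the slope of the violation charge. Hence $x_{ks}\le I_s$.

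If $p_{ks}>0$ and $\theta_{ks}<1/2$, the user's rate on $s$ is less than the fee, and leaving is profitable. So every active share is at least $1/2$. The shares on a subcarrier sum to less than one, so the profile is orthogonal. In particular $w_s\le I_s$ and $R=\Phi$.

By Lemma 3, a violation of (7) with $(\gamma,\beta)=(2,6)$ would give a profitable deviation. Since $6\ge2e$, Lemma 2 completes the proof. ∎

*Proof of Theorem 2:* Fix an equilibrium and a user $k$ with $n\ge1$ active subcarriers. Marginal fees are positive, so its gains on these subcarriers are positive. The fee is constant on a fixed support. The user therefore spends its whole budget and equalizes its marginal rates on the support. Their common value is $\sum_sp_{ks}v_{ks}=\Theta_k$. Thus changing its power on an active subcarrier $s$ by $\varepsilon$ multiplies $1+w_s$ by $1+\varepsilon\Theta_k$.

*Exit.* Define

$$\chi_j(\theta)=-\log(1-\theta)-j\log(1+\theta/j),$$

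with the last term omitted for $j=0$. Each $\chi_j$ is strictly increasing on $[0,1)$, and $f_n=\chi_{n-1}(1/2)$. Suppose that the user leaves an active subcarrier $s$ and spreads the freed power evenly over its other $n-1$ subcarriers, if any. Its utility changes by $f_n-\chi_{n-1}(\theta_{ks})$. Hence $\theta_{ks}\ge1/2$, and the profile is orthogonal.

*Entry.* Let $s$ be unused by $k$, and put $\varepsilon=1/((2n+1)\Theta_k)$. Every active power is at least $1/(2\Theta_k)>\varepsilon$. Moving $\varepsilon$ from each active subcarrier to $s$ changes the utility by

$$\log(1+n\varepsilon v_{ks})-n\log\Big(1+\frac1{2n}\Big)-f_{n+1}=\log\frac{1+n\varepsilon v_{ks}}2 .$$

Therefore $v_{ks}\le(2+1/n)\Theta_k\le3\Theta_k$. A silent user has $v_{ks}\le1$, since otherwise it would gain by entering at full power.

So (7) holds with $(\gamma,\beta)=(1,3)$, and Lemma 2 gives the first bound. For the second, any profile $\mathbf p'$ satisfies

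$$\sum_s\frac{1+w'_s}{1+w_s}=S-\sum_k\Theta_k+\sum_{k,s}v_{ks}p'_{ks}\le S+K+2\sum_k\Theta_k\le3S+K .$$

Jensen's inequality gives $\Phi(\mathbf p')-\Phi(\mathbf p)\le S\log(3+K/S)$. ∎

*Proof of Proposition 1:* (a) First suppose that $F(2)-F(1)\ge\log(4/3)$. Take $K=S=2$, $a_{11}=a_{22}=A$ and $a_{12}=a_{21}=3A$. Let user $k$ put all its power on subcarrier $k$. With $\theta=A/(1+A)$, moving a fraction $\delta$ to the other subcarrier changes its rate by

$$\log\big[(1-\theta\delta)(1+3\theta\delta)\big]\le\log(4/3).$$

Abandoning its own subcarrier leaves it a rate of at most $\log4$. For large $A$ the profile is thus an equilibrium. Exchanging the subcarriers shows that its gap is at least $\log\frac{1+3A}{1+A}$, which tends to $\log3$.

Now suppose that $F(2)-F(1)<\log(4/3)$. Take $K=2$ and $S=3$. User $k$ has gain $A$ on subcarriers $k$ and $3$, and gain zero on the remaining one. Let it use powers $2/3$ and $1/3$ on subcarriers $k$ and $3$. These powers equalize its marginal rates, so only a deviation to fewer subcarriers can help. Using subcarrier $k$ alone loses rate at least $\log(4/3)-o(1)$ as $A\to\infty$. Abandoning subcarrier $k$ loses an unbounded amount. So the profile is an equilibrium for large $A$. Its sum rate is $2\log A+O(1)$, whereas $R^*\ge3\log A-O(1)$.

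(b) A user's best response maximizes $\log(1+bp)-\pi(p)$, where $b=a_k/(1+w-x_k)$.

Suppose that $p=0$ is a best response for some $b>0$. With $K$ users of gain $b$, silence is an equilibrium. Full power gives the sum rate $K\log\big(1+b/(1+(K-1)b)\big)$, which tends to $1$ as $K\to\infty$.

Otherwise, choose for each $b>0$ a best response $p(b)>0$. Its share $\theta(b)=bp(b)/(1+bp(b))$ lies in $(0,b/(1+b)]$. Fix $\varepsilon\in(0,1/2)$. Take one user with $b_1=1$, and add users with $b_k=\varepsilon$ for as long as the shares $\theta_k=\theta(b_k)$ sum to less than one. Then $0<1-\sum_k\theta_k\le\varepsilon$. Define

$$1+w=\Big(1-\sum_k\theta_k\Big)^{-1},\qquad a_k=b_k(1-\theta_k)(1+w).$$

The powers $p(b_k)$ give $x_k=\theta_k(1+w)$, so they form an equilibrium. All shares are at most $1/2$, so $R\le2\log2$. But $a_1\ge1/(2\varepsilon)$, so $R^*\to\infty$ as $\varepsilon\to0$. ∎

### B. Convergence of the learning process

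*Proof of Theorem 3:* Both moves preserve $x_{ks}\le I_s$. A release increases $V$. By Lemma 3, a claim increases $V$ by more than $\log(9/8)$.

Initially $V=0$. A subcarrier with $j$ users contributes at most $\log(1+j\Gamma)-j\log2\le\log(1+\Gamma)$ to $V$. So the number of claims is at most $S\log(1+\Gamma)/\log(9/8)\le8.5\,S\log(1+\Gamma)$. Each release removes an active pair created by a claim, so there are no more releases than claims.

At termination all active shares are at least $1/2$. The profile is therefore orthogonal, and $w_s\le I_s$. Condition (7) holds with $(\gamma,\beta)=(2,8)$, and Lemma 2 bounds the gap.

Finally, $w_s$ increases only at a claim on $s$. Its new value is then at most $w_s+2(1+w_s)<\frac32I_s$. ∎

### C. Convex tariffs

*Proof of Theorem 4(a):* Put $\ell=\log\Gamma\ge1$. Charge $C_k=\sum_s\lambda_{ks}p_{ks}$, with the $\lambda_{ks}$ independent and uniform on $[\ell,2\ell]$. The potential is smooth and concave, so the equilibria are exactly its maximizers.

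The function $\lambda\mapsto\max V$ is finite and convex, hence differentiable almost everywhere [18, Theorem 25.5]. For every maximizer $\mathbf p$, the vector $-\mathbf p$ is a subgradient of this function. So the equilibrium is almost surely unique.

The optimality conditions read $v_{ks}\le\lambda_{ks}+\nu_k$, with equality if $p_{ks}>0$. The multiplier $\nu_k\ge0$ vanishes unless user $k$ is *saturated*, meaning that it spends its whole budget. A saturated user has $\Theta_k\ge\ell+\nu_k$. Since $\sum_k\Theta_k\le S$, at most $S/\ell$ users are saturated. Moreover, $v_{ks}\le\max\{2\ell,2\Theta_k\}$ for every user. Lemma 2 gives

$$R^*\le\Phi+S\log(2e\ell).$$

We next count shared subcarriers, in the spirit of the forest property of [19]. Suppose that the active pairs $(k,s)$ outnumber the used subcarriers and the saturated users together. Then some non-zero direction, supported on the active pairs, preserves every $w_s$ and every saturated budget. Small steps both ways are feasible, and $V$ is affine along this direction. This contradicts uniqueness. Hence at most $S/\ell$ subcarriers are shared.

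For an active pair, $1+w_s=a_{ks}/v_{ks}\le\Gamma$. Therefore $\Phi-R\le(S/\ell)\,\ell=S$, and the gap is at most $\log(2e\ell)+1<\log\ell+3$. ∎

*Proof of Theorem 4(b):* Suppose that a scheme achieves gap $G$, and fix its equilibrium selection. We may assume that $m$ is large and that $G\le\log S\le m$. Put

$$\ell=\log\Gamma,\quad A=\Gamma^{1/2},\quad B=\Gamma^{3/5},\quad\eta=\Gamma^{-1/10},\quad D=m^3,\quad h=\frac1{Sm^2},$$

and let $\mathcal T=h\mathbb Z\cap[-D,D]$. The hypothesis gives $SG/\ell\le m^{-5}$ and $A(1+e^D)\le B$. The numbers $S$, $D$, $1/h$ and $|\mathcal T|$ are $O(\ell)$, whereas $\eta=e^{-\ell/10}$. All implied constants are absolute.

Call $S$ of the users *wide*. Assign the other $S$ users, called *narrow*, one to each subcarrier.

We will twice use the following observation. Suppose that a user has gain $a$ on $n$ subcarriers and zero elsewhere, and that one of these subcarriers carries total rate $\rho$. Then

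$$\text{loss}\ge\log(a/n)-1-\rho. \tag{9}$$

To see this, silence the other users on that subcarrier and let this user put power $1/n$ there. Scale its other powers by $1-1/n$. The scaling costs at most one nat in total and harms nobody else.

**Step 1: interference charges are usually negligible.** For a wide user $k$, let $\mathcal E_k$ be the event that both of the following hold:

- $\pi_0(B\mathbf 1)+\psi_k(B\mathbf 1)\le\eta/2$;
- $\psi_j(B\mathbf e_s)\le\eta/2$ for every narrow user $j$, where $s$ is its subcarrier.

Suppose that the first condition fails. Consider the instance in which $k$ has gain $\Gamma$ everywhere and all other gains vanish. By convexity,

$$(\pi_0+\psi_k)(\Gamma^{4/5}\mathbf 1)\ge\Gamma^{1/10}/2>S\log(1+\Gamma).$$

Silence gives utility zero, so at equilibrium some $w_s$ is below $\Gamma^{4/5}$. By (9) the loss is at least $\ell/6$.

Suppose that the second condition fails for $j$. Consider the instance in which each narrow user has gain $\Gamma$ on its own subcarrier and all other gains vanish. The same argument shows that $j$ has received power below $\Gamma^{4/5}$. The loss is again at least $\ell/6$.

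Markov's inequality now gives $\mathbb P(\mathcal E_k^c)\le12SG/\ell=O(m^{-5})$.

**Step 2: blocks.** Let $X$ be a set of $n$ subcarriers, where $n$ is a power of two.

- In the *solo block* $(k,X)$, wide user $k$ has gain $A$ on $X$.
- In the *contested block* $(k,X,Y,t)$, where $Y\subset X$, $|Y|=n/2$ and $t\in\mathcal T$, the narrow user of each $s\in X\setminus Y$ also has gain $Ae^t$ on $s$.

Form an instance by partitioning all subcarriers into $S/n$ blocks of the same kind, with the same $n$ and $t$ and with distinct wide users. All other gains are zero. The loss of the instance is the sum of the non-negative losses of its blocks.

Given the tariff and a block, consider the finitely many such instances that contain the block. Choose one whose selected equilibrium has the least loss on that block, and call this equilibrium the *profile of the block*.

From now on, $k$ is a uniform wide user, $X$ is a uniform $n$-set, and $Y$ is a uniform half of $X$. These choices are independent of the tariff. Averaging over uniformly random instances gives, for each kind of block,

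$$\mathbb E[\text{block loss}]\le nG. \tag{10}$$

On $\mathcal E_k$, the interference charges of any user $j$ in the block lie in $[0,\eta]$ at every feasible profile. Let $j$ move a small distance from $\mathbf p_j$ toward any feasible $\mathbf p'_j$. Convexity of its cost and the equilibrium condition give

$$\langle\mathbf v_j,\mathbf p'_j-\mathbf p_j\rangle\le\pi_j(\mathbf p'_j)-\pi_j(\mathbf p_j)+\eta .$$

Add this inequality for two block profiles, each tested against the other. The tariff cancels, and we obtain

$$\sum_sT_{js}\le2\eta,\qquad T_{js}=p_{js}v'_{js}+p'_{js}v_{js}-\theta_{js}-\theta'_{js}. \tag{11}$$

Say that a user *holds* a subcarrier if its share there is at least $1-\eta$. A block profile is *clean* if every subcarrier of the block is held. A subcarrier that is not held carries rate at most $\log(1/\eta)+\log2$. By (9), applied within the block, an unclean profile has block loss at least $\ell/3$. So (10) gives

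$$\mathbb P(\text{unclean})\le3nG/\ell\le3m^{-5}. \tag{12}$$

**Step 3: comparing two clean profiles.** Fix $k$, $X$ and $Y$, and assume $\mathcal E_k$. Index the contested profiles by $t$. Give the solo profiles of $(k,X)$ and $(k,Y)$ the indices $-\infty$ and $+\infty$, respectively.

Take two clean profiles with indices $t<t'$. Let $H$ and $H'$ be the sets held by $k$ in them. Both contain $Y$. Put

$$r_s=\frac{1+w'_s}{1+w_s},\qquad d(t,t')=\Big(\sum_{s\in Y}\log^2r_s\Big)^{1/2}.$$

The function $d$ obeys the triangle inequality. For $s\in H\cap H'$, the inequality $r+1/r\ge2+\log^2r$ gives

$$T_{ks}=\theta_{ks}/r_s+\theta'_{ks}r_s-\theta_{ks}-\theta'_{ks}\ge(1-\eta)\log^2r_s-2\eta .$$

For $s\in X\setminus(H\cup H')$ we have $T_{ks}\ge-2\eta$. For $s\in H\triangle H'$ we have $T_{ks}\ge-1-\eta$. Outside $X$ we have $T_{ks}=0$. Hence (11) yields

$$\tfrac12d(t,t')^2\le|H\triangle H'|+O(n\eta). \tag{13}$$

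This bound improves when both profiles are contested. Let $\Delta=t'-t$, and let $j$ be the narrow user of some $s\in H\triangle H'$. For this user, (11) reads

$$\theta_{js}e^{\Delta}/r_s+\theta'_{js}r_se^{-\Delta}\le\theta_{js}+\theta'_{js}+2\eta\le1+3\eta .$$

If $s\in H\setminus H'$, then $\theta'_{js}\ge1-\eta$, so $r_s\le e^\Delta(1+O(\eta))$. Therefore

$$T_{ks}\ge(1-\eta)/r_s-1-\eta\ge-\Delta-O(\eta).$$

If $s\in H'\setminus H$, then $\theta_{js}\ge1-\eta$, so $r_s\ge(1+\Delta)(1-O(\eta))$. Therefore

$$T_{ks}\ge(1-\eta)r_s-1-\eta\ge\Delta-O(D\eta).$$

Using these bounds in (11) for user $k$, we get

$$\tfrac12d(t,t')^2\le(|H|-|H'|)(t'-t)+O(nD\eta). \tag{14}$$

The error term is smaller than $h\le t'-t$, so (14) also forces $|H|\ge|H'|$.

**Step 4: passing from $X$ to $Y$.** Let $\mathcal F$ be the event that $\mathcal E_k$ holds and that the profiles indexed by $\pm D$ and $\pm\infty$ are clean. By Step 1 and (12), $\mathbb P(\mathcal F^c)=O(m^{-5})$. Let $U$ be the number of unclean points of $\mathcal T$. By (12),

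$$\mathbb E[hU]=O(Dm^{-5})=O(m^{-2}).$$

On $\mathcal F$, walk through the clean points of $\mathcal T$ in increasing order. The size $|H|$ never increases, and it falls by at most $n/2$ in total. So it falls in at most $n/2$ steps. These steps have total length at most $hU+nh\le hU+m^{-2}$. By (14) and the Cauchy–Schwarz inequality,

$$d(-D,D)\le\sqrt{n(hU+m^{-2})}+O\big(|\mathcal T|\sqrt{nD\eta}\big).$$

Jensen's inequality then gives $\mathbb E[1_{\mathcal F}\,d(-D,D)]=O(\sqrt n/m)$.

It remains to treat the two ends. In a clean profile, the rate on a subcarrier is at most one plus the logarithm of its holder's gain.

- At $t=-D$, put $Z=|X\setminus H|$. The block rate is at most $n(\log A+1)-ZD$. The block optimum is at least $n\log(A/n)$.
- At $t=D$, put $Z=|H\setminus Y|$. The block rate is at most $n(\log A+1)+(n/2-Z)D$. The block optimum is at least $n\log(A/n)+nD/2$.

In both cases the block loss is at least $ZD-n(1+\log n)$. By (10), $\mathbb E[1_{\mathcal F}Z]=O(n/m^2)$. Apply (13) to the pairs $(-\infty,-D)$ and $(D,\infty)$, and use the triangle inequality. This gives

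$$\mathbb E\big[1_{\mathcal F}\,d(-\infty,\infty)\big]=O(\sqrt n/m). \tag{15}$$

**Step 5: conclusion.** For a solo profile, put

$$z_s=\log\max\{(1+w_s)/A,\ 1/S\}\in[-\log S,1].$$

Let $\mu(n)$ be the expected average of $z_s$ over a random solo block of size $n$. The profile of $(k,X)$ does not depend on $Y$. Averaging it over $Y$ instead of $X$ therefore leaves the expectation unchanged. Also, $z_s$ is a 1-Lipschitz function of $\log(1+w_s)$. Hence (15) gives

$$|\mu(n)-\mu(n/2)|\le\sqrt{2/n}\;\mathbb E\big[1_{\mathcal F}\,d(-\infty,\infty)\big]+(m+1)\,\mathbb P(\mathcal F^c)=O(1/m).$$

Summing over $n=2,4,\dots,2^m$ gives $|\mu(S)-\mu(1)|=O(1)$.

For $n=1$ the block loss is at least $-z_s$, so $\mu(1)\ge-G$. For $n=S$, the power budget and Jensen's inequality give $\mu(S)\le\log(1/A+2/S)\le\log(3/S)$. Therefore $G\ge\log S-O(1)$.

The last assertion of the theorem follows from part (a) and from taking the largest $m$ with $m^62^m\le\log\Gamma$. ∎

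### D. The fast-fading case

Consider any group of users on one subcarrier, with total mean received power $u$ and total instantaneous power $\tilde u$. Then

$$\log(1+u)-\kappa\le\mathbb E\log(1+\tilde u)\le\log(1+u). \tag{16}$$

The upper bound is Jensen's inequality. For the lower bound, note that $(1+\tilde u)/(1+u)$ is a convex combination of $1$ and the fading coefficients. Then use (6) and the concavity of the logarithm.

Next split the users into two groups, with mean powers $u_1\ge u_2$. Apply $\prod(1-\theta)\ge1-\sum\theta$ to the instantaneous shares of each group. The instantaneous total rate is then at most

$$2\log(1+\tilde u_1+\tilde u_2)-\log(1+\tilde u_1)-\log(1+\tilde u_2).$$

By (16), the expected total rate on the subcarrier is at most

$$\log\Big(1+\frac{u_1}{1+u_2}\Big)+\log2+2\kappa. \tag{17}$$

*Proof of Theorem 5:* Replace $\Phi$ in (4) by its average over the fading. The result is an upper semicontinuous potential, so an equilibrium exists. Fix one. Below, $\Phi$ and $v_{ks}$ are computed from the mean gains.

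The derivative of $\bar R_k$ with respect to $x_{ks}$ is at most $1/x_{ks}$. Hence $x_{ks}\le I_s$, as in Theorem 1. If two users transmit on $s$, the weaker one has $x_{ks}\le w_s-x_{ks}$. By (16) its rate there is less than the fee $\log2+\kappa$. So the profile is orthogonal, $w_s\le I_s$, and $\sum_kn_k\le S$.

Let $\gamma=4e^{2\kappa}$. We claim that $v_{ks}\le\gamma\max\{1,2n_k\}$ whenever $I_s>\gamma(1+w_s)$. If not, put $\delta=\gamma/v_{ks}$. Let the user set $p_{ks}=\delta$ and scale its other powers by $1-\delta$. This is feasible and incurs no violation charge. The potential changes in three ways:

- By (16), its rate term on $s$ rises by at least $\log\gamma-\kappa=2\log2+\kappa$.
- The fee rises by at most $\log2+\kappa$.
- The other rate terms change by at least $n_k\log(1-\delta)\ge\log(1-n_k\delta)>-\log2$.

The deviation is profitable, which proves the claim.

Let $\mathbf p^*$ be optimal, and put $y_s=2\gamma\sum_kn_kp^*_{ks}$. Then $\sum_sy_s\le2\gamma S$. As in Lemma 2, every $x^*_{ks}$ is at most $M_s=(1+w_s)(\gamma+y_s)$, and $M_s\ge1$.

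On subcarrier $s$, add the users one at a time to whichever group has the smaller mean power under $\mathbf p^*$. The resulting groups satisfy $u_1\le u_2+M_s\le M_s(1+u_2)$. By (17) and Jensen's inequality,

$$\bar R^*\le\Phi+\sum_s\log(1+\gamma+y_s)+S(\log2+2\kappa)\le\Phi+S(\log26+4\kappa).$$

Finally, orthogonality and (16) give $\bar R\ge\Phi-S\kappa$. ∎

*Proof of Theorem 6:* Suppose that a scheme achieves gap $G$. Keep $\ell$, $A$, $B$ and $\eta$ from the proof of Theorem 4(b). Now let $h=\log\ell$, and let $D$ be the multiple of $h$ nearest to $\sqrt{\ell\log\ell}$. We use two *test* instances, $(a_1,a_2)=(\Gamma,0)$ and $(0,\Gamma)$. We also use the *grid* instances $(A,Ae^t)$ for $t\in h\mathbb Z\cap[-D,D]$. Fix a tariff.

Suppose that $\mathbb E[\pi_0(2B\xi)+\psi_k(2B\xi)]>\eta$ for some $k$, where $\xi$ is a unit exponential variable. As in Step 1, the corresponding test instance then has $x_k<\Gamma^{4/5}$, and its loss is at least $\ell/6$.

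Otherwise, each user's expected interference charge is at most $\eta$ in every grid instance. For the aggregate price, this follows from

$$\pi_0(x_1\xi_1+x_2\xi_2)\le\tfrac12\pi_0(2B\xi_1)+\tfrac12\pi_0(2B\xi_2).$$

The marginal rates $\bar v_k=\mathbb E[a_k\xi_k/(1+x_1\xi_1+x_2\xi_2)]$ satisfy $p_k\bar v_k\le1$. The argument leading to (11) therefore gives, for any two grid equilibria,

$$p_k\bar v'_k+p'_k\bar v_k\le2+2\eta\le3. \tag{18}$$

Say that user 1 *dominates* if $1+x_2\le\eta x_1$, and symmetrically for user 2. If user 1 dominates, independence gives

$$\bar v_2\ge\frac{a_2}{x_1}\,\mathbb E\big[\xi_2 1_{\{\xi_2\le1\}}\big]\,\mathbb E\frac1{\xi_1+\eta}\ge c_0\,\ell\,\frac{a_2}{x_1}$$

for an absolute constant $c_0>0$. The symmetric bound holds if user 2 dominates.

Suppose that user 1 dominates at $t$ and user 2 dominates at $t'=t+h$. Then

$$(p_1\bar v'_1)(p'_2\bar v_2)\ge\Big(c_0\ell\,\frac{x_1}{x'_2}\Big)\Big(c_0\ell\,e^{-h}\frac{x'_2}{x_1}\Big)=c_0^2\,\ell .$$

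For large $\Gamma$ this contradicts (18). Hence one of the following holds.

- User 2 dominates at $-D$, or user 1 dominates at $D$. The rate is then at most the logarithm of twice the smaller gain. By (16), the loss is at least $D-2$.
- Nobody dominates at some grid point. By (17), the rate there is at most $\ell/10+O(1)$. The loss is then at least $\ell/3$.

Thus every tariff produces one of the listed losses. A union bound and Markov's inequality give

$$1\le G\Big(\frac{12}{\ell}+\frac2{D-2}+\frac{3(2D/h+1)}{\ell}\Big)=O\Big(\frac G{\sqrt{\ell\log\ell}}\Big),$$

which proves the theorem. ∎
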